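# Monotone Newton-type iterations for semilinear elliptic equations: quadratic convergence and the DC condition

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper asks how regular a nonlinearity must be if a monotone Newton-type iteration is to converge quadratically. We treat the Dirichlet and Neumann problems for $-\Delta u=f(u)+g(x)$, with $f$ Lipschitz. It turns out that $f$ must be of DC-type (a difference of two convex functions) on the interior of the range of the solution. Under the usual upper bound on $f'$, and a condition at the critical and extreme values of the solution, this is also sufficient. Differentiability is neither necessary nor sufficient.

The monotone convergence of Newton's method for convex operators is classical [12, 15]. Generalized quasilinearization [9, 3] and accelerated monotone iteration [13, 1] remove convexity and give two sequences which enclose the solution and converge quadratically. In the results of this kind known to us the derivative of the nonlinearity is at least Lipschitz, and a DC decomposition serves only to construct the scheme.

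Buică and Precup [2] gave an abstract scheme which needs no derivatives. For our problem, however, their conditions for quadratic convergence again make $f'$ Lipschitz (Remark 2). Semismooth Newton methods [8, 14] allow corners, and Ulbrich [14] obtains orders of convergence from the measure of the set where the solution is close to a corner. These methods give no enclosures in general. Converse results seem to be rare. Manton [10] characterizes the quadratic convergence of the classical method in finite dimensions by a condition at the root.

Our main result is a converse theorem. It applies to every iteration which replaces the operator by an affine majorant or minorant, in particular to the scheme of [2] with any admissible linear operators. Suppose that one convergent, nonterminating sequence of iterates satisfies a quadratic error estimate in $L^1$ at infinitely many steps. Then $f$ is of DC-type on the whole interior of the range of the solution. Nothing is assumed about the critical points of the solution.

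In the other direction we assume that $f'$ stays below the first eigenvalue. We show that the scheme of [2] is quadratic for nonsmooth $f$ of DC-type, under a condition at the critical values which allows the corners of $f$ to be dense. If $f'$ is Lipschitz near the critical and extreme values of the solution, we determine exactly when an order $1+\gamma$, $0<\gamma\le1$, can be attained in the uniform norm. For the one-dimensional Neumann problem with nonconstant $g$ no condition at these values is needed: $f$ is of DC-type if and only if order two can be attained for almost every constant added to $g$. Orders always refer to estimates of one error by the preceding one.

The pairing of direct and converse theorems through second differences is borrowed from approximation theory [5]. The logarithmic estimate in Lemma 2.2 is Moser's [11].

## 2 Main results

There are three lemmas, three theorems and two corollaries. Lemma 2.1 is algebraic and isolates the one property of monotone Newton-type iterations that we need. Theorem 2.1 is the converse theorem and rests on Lemma 2.2. Theorems 2.2 and 2.3 are the direct theorems and rest on Lemma 2.3. The corollaries combine the two directions.

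Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded connected open set with smooth boundary, and let $\max\{d,2\}<p<\infty$. Put $Z=L^p(\Omega)$. Let $X$ consist of the functions in $W^{2,p}(\Omega)$ which satisfy a fixed homogeneous boundary condition, Dirichlet or Neumann. Both spaces are ordered pointwise, and $X$ is compactly embedded in $C^1(\overline\Omega)$. Let $g\in Z$, let $f:\mathbb R\to\mathbb R$ be Lipschitz with constant $M>0$, and put

$$F(v)=\Delta v+f(v)+g,\qquad v\in X. \tag{1}$$

We fix a zero $u\in X$ of $F$ and write
$$R=(\min u,\max u),\qquad L=-\Delta+M,\qquad G=L^{-1}.$$
The *critical values* of $u$ are its values at the points of $\overline\Omega$ where $\nabla u=0$. The letters $c,C$ denote positive constants which may change from line to line.

For an open interval $V$ and $0<\gamma\le1$, we write $f\in\mathcal N^\gamma(V)$ if
$$\int_J|f'(s+r)-f'(s)|\,ds=O(r^\gamma)\quad(r\downarrow0)$$
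for each compact interval $J\subset V$. It is classical that the following are equivalent: $f\in\mathcal N^1(V)$; the distribution $f''$ is a locally finite measure on $V$; $f$ is of DC-type on $V$.

A *bracket* is a pair $\alpha,\beta\in X$ with $\alpha\le u\le\beta$ and $F(\beta)\le0\le F(\alpha)$. We call $\beta\mapsto\tilde\beta$ an *upper step* if $u\le\tilde\beta\le\beta$ and

$$F\big(\tilde\beta+t(\beta-\tilde\beta)\big)\le tF(\beta)\le0\quad\text{for }0\le t\le1. \tag{2}$$

A *lower step* is defined by reversing the orders of $X$ and $Z$. Replacing $F(v)$ by $-F(-v)$ exchanges the two notions.

A *monotone method* is any rule which sends each bracket $(\alpha,\beta)$ near $u$ to a bracket $(\tilde\alpha,\tilde\beta)$ by a lower and an upper step. It has *order* $1+\gamma$ at $u$ if there is $C$ such that

$$\|\tilde\beta-\tilde\alpha\|_\infty\le C\|\beta-\alpha\|_\infty^{1+\gamma} \tag{3}$$

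for all brackets sufficiently close to $u$ in $C^1(\overline\Omega)$.

We recall the scheme of [2]. Let $(\alpha_0,\beta_0)$ be a bracket. For $\alpha_0\le v\le w\le\beta_0$ let $-A(v,w):X\to Z$ be a linear bijection with positive inverse. Assume that

$$A(v,w)(w-v)\le F(w)-F(v),\qquad A(\alpha,\beta)z\le A(v,w)z \tag{4}$$

whenever $\alpha_0\le\alpha\le v\le w\le\beta\le\beta_0$ and $z\ge0$. By [2, Lemma 2.1], the equations

$$\begin{aligned}F(\alpha_n)+A(\alpha_n,\beta_n)(\alpha_{n+1}-\alpha_n)&=0,\\ F(\beta_n)+A(\alpha_n,\beta_n)(\beta_{n+1}-\beta_n)&=0\end{aligned} \tag{5}$$

define sequences with $\alpha_n\le\alpha_{n+1}\le u\le\beta_{n+1}\le\beta_n$.

**Lemma 2.1** *Let $u\le\tilde\beta\le\beta$ and $F(\beta)\le0$. Let $Q:X\to Z$ be linear, with*
$$F(\beta)+Q(\tilde\beta-\beta)=0\quad\text{and}\quad F(v)\le F(\beta)+Q(v-\beta)$$
*for all $v$ on the segment joining $\tilde\beta$ and $\beta$. Then $\beta\mapsto\tilde\beta$ is an upper step. In particular, (5) consists of lower and upper steps.*

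**Proof.** For $v=\tilde\beta+t(\beta-\tilde\beta)$ we have $Q(v-\beta)=-(1-t)F(\beta)$, which gives (2). If $\alpha_n\le v\le\beta_n$, then by (4)
$$F(\beta_n)-F(v)\ge A(v,\beta_n)(\beta_n-v)\ge A(\alpha_n,\beta_n)(\beta_n-v).$$
So we may take $Q=A(\alpha_n,\beta_n)$. The inequality $F(\beta_n)\le0$ follows by induction from (2) with $t=0$. The lower sequence is symmetric. □

**Lemma 2.2** *For each compact $K\subset\Omega$ there is $C$ with the following property. If $q\in X$, $q\ne0$ and $Lq\ge0$, then $q>0$ in $\Omega$ and*

$$\int_K Lq\le C\|q\|_1,\qquad \|q\|_1\le C\min_Kq,\qquad \int_K\frac{|\nabla q|}{q}\le C. \tag{6}$$

*If $d=1$, then also $\|q\|_\infty\le C\|q\|_1$.*

**Proof.** Positivity follows from the strong maximum principle. Take $0\le\zeta\in C_c^\infty(\Omega)$ with $\zeta=1$ on $K$. The first inequality follows from $\int\zeta Lq=\int qL\zeta$.

Fix a closed ball $B\subset\Omega$. The weak Harnack inequality [6, Theorem 8.18] says that the mean of $q$ over $B(x,2r)$ is at most $C\inf_{B(x,r)}q$ when $B(x,4r)\subset\Omega$. (For $d=1$, add a dummy variable.) A chain of balls gives $\int_Bq\le C\min_Kq$. By the strong maximum principle and Hopf's lemma, $G\mathbf 1_B\ge c\,G1$. Since $G$ is symmetric,
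$$\int_Bq=\int_\Omega Lq\cdot G\mathbf 1_B\ge c\int_\Omega Lq\cdot G1=c\|q\|_1 .$$
This proves the second inequality.

Multiplying $Lq\ge0$ by $\zeta^2/q$ and integrating, we get
$$\int\zeta^2\frac{|\nabla q|^2}{q^2}\le2\int\zeta|\nabla\zeta|\frac{|\nabla q|}{q}+M\int\zeta^2 .$$
The third inequality follows by the Cauchy–Schwarz inequality.

If $d=1$, let $-k''=q$ with $k=0$ at the endpoints. Then $0\le k\le C\|q\|_1$. The function $q+Mk$ is concave and nonnegative, so its maximum is at most twice its mean. □

We write
$$\delta_r^2f(s)=f(s)-2f(s+r)+f(s+2r).$$

**Theorem 2.1** *For each compact interval $J\subset R$ there is $C$ such that every upper step $\beta\mapsto\tilde\beta$ satisfies*

$$\int_J|\delta_\varepsilon^2f(s)|\,ds\le C(\tilde\varepsilon+\varepsilon^2),\qquad\text{where }\ \varepsilon=\|\beta-u\|_1,\quad\tilde\varepsilon=\|\tilde\beta-u\|_1. \tag{7}$$

*Consequently, let $(\beta_n)$ be generated by upper steps, with $\beta_n\ne u$ for all $n$ and $\|\beta_n-u\|_1\to0$. If*

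$$\liminf_{n\to\infty}\frac{\|\beta_{n+1}-u\|_1}{\|\beta_n-u\|_1^2}<\infty, \tag{8}$$

*then $f$ is of DC-type on $R$. The same holds for lower steps.*

**Proof.** Let $J=[a,b]$ and choose $a_0<a$ and $b_0>b$ in $R$. Since $|\delta_\varepsilon^2f|\le2M\varepsilon$, it suffices to prove (7) for
$$0<\varepsilon\le\min\{a-a_0,(b_0-b)/2\}.$$
Choose a piecewise linear path $\xi:[0,1]\to\Omega$ with $u(\xi(0))<a_0$ and $u(\xi(1))>b_0$. Choose $\rho>0$ so that all translates $\xi+z$, $|z|\le\rho$, lie in $\Omega$ and satisfy the same two inequalities. Let $K$ be their union. These objects do not depend on the step.

*First we estimate how far $f$ rises above its chords.* Put $q=\beta-u$ and $\tilde q=\tilde\beta-u$. Since $F(u)=0$,
$$Lq=-F(\beta)+f(\beta)-f(u)+Mq\ge-F(\beta)\ge0 .$$
In the same way $L\tilde q\ge-F(\tilde\beta)\ge0$. For $0\le t\le1$ let
$$D_t(s,h)=(1-t)f(s)+tf(s+h)-f(s+th).$$
The affine part of $F$ cancels in such a combination, so (2) gives
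$$\begin{aligned}D_t(\tilde\beta,\beta-\tilde\beta)&=(1-t)F(\tilde\beta)+tF(\beta)-F\big(\tilde\beta+t(\beta-\tilde\beta)\big)\\&\ge(1-t)F(\tilde\beta)\ge-L\tilde q .\end{aligned}$$
Also $|D_t(u,q)-D_t(\tilde\beta,\beta-\tilde\beta)|\le2M\tilde q$. The function
$$E(x)=\max_{0\le t\le1}\big(-D_t(u(x),q(x))\big)$$
is continuous and nonnegative. Using rational $t$, we find $E\le L\tilde q+2M\tilde q$ almost everywhere. By Lemma 2.2,

$$\int_KE\le C\tilde\varepsilon . \tag{9}$$

Let $D=\int_0^1D_t\,dt$ and $D^*=\int_0^1|D_t|\,dt$. At every point of $\Omega$,

$$D^*(u,q)\le D(u,q)+2E . \tag{10}$$

*Next we select a path.* By (6) and (9), the continuous function
$$k=\frac{E}{\tilde\varepsilon+\varepsilon^2}+\frac{|\nabla q|}{q}+\frac q\varepsilon$$
satisfies $\int_Kk\le C$. By Fubini's theorem,
$$\int_{|z|\le\rho}\int_0^1k(\xi(\tau)+z)\,d\tau\,dz\le\int_Kk .$$
So the inner integral is at most $C$ for some $z$. Denote by $v(\tau)$, $h(\tau)$ and $e(\tau)$ the values of $u$, $q$ and $E$ at $\xi(\tau)+z$. Then

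$$\int_0^1e\le C(\tilde\varepsilon+\varepsilon^2),\qquad\int_0^1\frac{|h'|}{h}\le C,\qquad c\varepsilon\le h\le C\varepsilon . \tag{11}$$

The lower bound for $h$ comes from (6). The upper bound holds because $\int_0^1h\le C\varepsilon$ and the variation of $\log h$ is at most $C$.

Let $U(\tau)=\max_{[0,\tau]}v$. This function is Lipschitz, with $0\le U'\le C$, $U(0)<a_0$ and $U(1)>b_0$. Moreover $U'=0$ on the relatively open set where $U\ne v$.

*Now we turn the one-sided estimate into a two-sided one.* For $h>0$ put
$$\begin{aligned}\Phi(s,h)&=\int_0^16t(1-t)f'(s+th)\,dt=\frac6h\int_0^1(2t-1)f(s+th)\,dt\\&=\frac6{h^3}\int_s^{s+h}(2r-2s-h)f(r)\,dr .\end{aligned}$$
The last expression shows that $\Phi$ is of class $C^1$. The three expressions give, in this order,

$$|\Phi|\le M,\qquad|\partial_h\Phi|\le\frac{3M}h,\qquad\partial_s\Phi=\frac{12D(s,h)}{h^2}. \tag{12}$$

We integrate the derivative of $\Phi(U(\tau),h(\tau))$ over $[0,1]$. By (11) and (12),
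$$12\int_0^1\frac{D(U,h)}{h^2}U'\,d\tau\le2M+3M\int_0^1\frac{|h'|}h\,d\tau\le C .$$
Since $U=v$ wherever $U'\ne0$, (10) and (11) give
$$\int_0^1\frac{D^*(U,h)}{h^2}U'\,d\tau\le C+2\int_0^1\frac{eU'}{h^2}\,d\tau\le C\,\frac{\tilde\varepsilon+\varepsilon^2}{\varepsilon^2}.$$
The integrand on the left is nonnegative and $h\le C\varepsilon$. Hence

$$\int_0^1D^*(U,h)U'\,d\tau\le C(\tilde\varepsilon+\varepsilon^2). \tag{13}$$

*Finally we pass to a constant increment.* By (11) there is an integer $N\ge1$, independent of the step, such that $\eta=\varepsilon/N$ satisfies $3\eta\le h(\tau)$ for all $\tau$. Let $\ell$ be the affine function which interpolates $f$ at $U$ and $U+h$. Since $\delta_\eta^2\ell=0$,
$$\int_U^{U+\eta}|\delta_\eta^2f|\le2\int_U^{U+h}|f-\ell|=2hD^*(U,h)\le C\eta D^*(U,h).$$
We multiply by $U'/\eta$, integrate, and substitute $s=U(\tau)$. By (13),
$$\int_a^{b+2\varepsilon}|\delta_\eta^2f|\le\int_{a_0}^{b_0}\frac1\eta\int_s^{s+\eta}|\delta_\eta^2f(r)|\,dr\,ds\le C(\tilde\varepsilon+\varepsilon^2).$$
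Now (7) follows from the identity
$$\delta_\varepsilon^2f(s)=\sum_{i,j=0}^{N-1}\delta_\eta^2f\big(s+(i+j)\eta\big).$$

Assume (8) and put $\varepsilon_n=\|\beta_n-u\|_1$. By (7), a subsequence of $\varepsilon_n^{-2}\delta_{\varepsilon_n}^2f$ is bounded in $L^1(J)$ for every $J$. This sequence tends to $f''$ in the sense of distributions. So $f''$ is a locally finite measure on $R$. □

**Remark 1.** For a sequence of brackets generated by lower and upper steps, the hypotheses on $\beta_n-u$ may be imposed on $\beta_n-\alpha_n$ instead. It suffices to apply (7) at each step to the side with the larger error. If $d=1$, Lemma 2.2 allows the uniform norm in (8). We do not claim this for $d\ge2$, where the uniform norm is treated in the sense of (3) in Corollary 2.1.

From now on we assume

$$f'\le\Lambda<\lambda_1\quad\text{almost everywhere}, \tag{14}$$

where $\Lambda$ is a constant and $\lambda_1$ is the first eigenvalue of $-\Delta$ on $X$. By the maximum principle, $-\Delta-m:X\to Z$ is a bijection with positive inverse whenever $m\in L^\infty(\Omega)$ and $m\le\Lambda$. Taking for $m$ a difference quotient of $f$, we see that $F(v)\ge0$ implies $v\le u$ and $F(v)\le0$ implies $v\ge u$. In particular $u$ is the only zero of $F$.

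For such $m$, and for nonnegative $w\in X$ and $k\in Z$, we have

$$(-\Delta-m)w\le k\quad\Longrightarrow\quad\|w\|_\infty\le C\|Gk\|_\infty , \tag{15}$$

with $C$ independent of $m$. Indeed,
$$w\le(-\Delta-\Lambda)^{-1}k=Gk+(M+\Lambda)(-\Delta-\Lambda)^{-1}Gk.$$

**Lemma 2.3** *Let $I$ be a compact interval containing the values of $u$, and let $k:I\to[0,\infty)$ be a bounded Borel function. The constants below do not depend on $k$.*

*(i) Let $W$ be an open set containing the critical values of $u$. There are $C,\rho>0$ such that*
$$\|G[k(v)]\|_\infty\le C\Big(\sup_{W\cap I}k+\int_Ik\Big)$$
*for every $v\in C^1(\overline\Omega)$ with values in $I$ and $\|v-u\|_{C^1}\le\rho$.*

*(ii) Let $u\in C^2(\overline\Omega)$ have a nonsingular Hessian at each critical point, and let $s_1,\dots,s_l$ be its critical values. Then*
$$\|G[k(u)]\|_\infty\le C\int_Ik(s)\Big(1+\sum_{j=1}^l|s-s_j|^{-1/2}\Big)ds .$$

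**Proof.** Let $S$ be the factor of $C$ in the asserted inequality, and put $v=u$ in case (ii). The kernel of $G$ is bounded if $d=1$, and is at most $C|x-y|^{3/2-d}$ if $d\ge2$. This weak form of the usual estimate follows from the Gaussian bounds for the heat kernel [4, Chapter 3]. Summing over dyadic annuli, we see that it suffices to prove
$$\int_{\Omega\cap B}k(v)\le CSr^{d-1}$$
for all balls $B$ of radius $r\le\operatorname{diam}\Omega$. By compactness we may intersect the domain of integration with a small fixed ball $V$ about an arbitrary $x_0\in\overline\Omega$. We extend $k$ by zero. We extend $u$ and $v$ to $\mathbb R^d$ by a bounded linear extension operator on $C^1$, or on $C^2$ in case (ii).

Suppose $\nabla u(x_0)\ne0$. If $V$ and $\rho$ are small, then $|\partial_iv|\ge c$ on $V$ for some $i$. On each line parallel to the $i$th axis, the substitution $s=v$ bounds the integral of $k(v)$ over the part in $V$ by $CS$. The lines meeting $B$ form a set of $(d-1)$-dimensional measure at most $Cr^{d-1}$, which gives the claim.

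Suppose $\nabla u(x_0)=0$. In case (i) we may assume $v(V)\subset W$, and the claim is clear. In case (ii), choose orthonormal coordinates $y$, centered at $x_0$, which diagonalize the Hessian. The ball $V$ is covered by the $2d$ convex sets
$$V_i^\pm=\{y\in V:\ \pm y_i\ge|y_j|\text{ for all }j\}.$$
If $V$ is small, then on $V_i^\pm$
$$|\partial_iu|\ge c|y|\ge c|u-u(x_0)|^{1/2}.$$
A line parallel to the $i$th axis meets $V_i^\pm$ in an interval on which $u$ is strictly monotone. The integral of $k(u)$ over this interval is at most
$$C\int_Ik(s)|s-u(x_0)|^{-1/2}ds\le CS,$$
and we conclude as before. □

**Theorem 2.2** *Assume (14). Let $I$ be a compact interval containing the values of $u$, and let $f=f_1-f_2$ with $f_1,f_2$ convex on an open interval containing $I$. Denote their right derivatives by $\sigma_1,\sigma_2$, and put $\sigma=\sigma_1+\sigma_2$ and*

$$A(v,w)=\Delta+\sigma_1(v)-\sigma_2(w). \tag{16}$$

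*For every initial bracket with values in $I$, the sequences (5) converge monotonically to $u$ in $C^1(\overline\Omega)$. Suppose in addition that one of the following holds:*

*(i) $\sigma$ is Lipschitz near each critical value of $u$;*

*(ii) $u\in C^2(\overline\Omega)$, its Hessian is nonsingular at each critical point, and $\sigma(s+t)-\sigma(s-t)=O(t)$ as $t\downarrow0$ at each critical value $s$.*

*Then there is $C$, independent of $n$ and of the initial bracket, such that*
$$\|\beta_{n+1}-\alpha_{n+1}\|_\infty\le C\|\beta_n-\alpha_n\|_\infty^2 .$$

**Proof.** For $v\le w$ with values in $I$, the coefficient in (16) is bounded and is at most $\sigma_1(v)-\sigma_2(v)\le\Lambda$. So $-A(v,w)$ is a bijection with positive inverse. Convexity gives
$$\big(\sigma_1(v)-\sigma_2(w)\big)(w-v)\le f(w)-f(v)\le\big(\sigma_1(w)-\sigma_2(v)\big)(w-v).$$
The first inequality and the monotonicity of $\sigma_1,\sigma_2$ give (4).

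The sequences (5) are therefore monotone and uniformly bounded. By their equations they are bounded in $X$, so they converge in $C^1(\overline\Omega)$ and weakly in $X$. Passing to the limit in (5), we see that both limits are zeros of $F$. Hence they equal $u$.

Redefine $\sigma$ outside $I$ to be equal to its value at the nearest endpoint. Put $w_n=\beta_n-\alpha_n$, $\varepsilon=\|w_n\|_\infty$ and
$$k_\varepsilon(s)=\sigma(s+\varepsilon)-\sigma(s-\varepsilon).$$
Subtracting the equations (5), we obtain
$$\begin{aligned}-A(\alpha_n,\beta_n)w_{n+1}&=f(\beta_n)-f(\alpha_n)-\big(\sigma_1(\alpha_n)-\sigma_2(\beta_n)\big)w_n\\&\le\big(\sigma(\beta_n)-\sigma(\alpha_n)\big)w_n\le\varepsilon k_\varepsilon(u).\end{aligned}$$
By (15),

$$\|w_{n+1}\|_\infty\le C\varepsilon\,\|G[k_\varepsilon(u)]\|_\infty . \tag{17}$$

Since $\sigma$ is monotone and bounded, $\int_{\mathbb R}k_\varepsilon\le C\varepsilon$. In case (i) we also have $k_\varepsilon\le C\varepsilon$ on a fixed neighborhood of the compact set of critical values. Lemma 2.3(i) completes the proof in this case.

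In case (ii) let $s_j$ be a critical value. As $\sigma$ is bounded, $\sigma(s_j+t)-\sigma(s_j-t)\le Ct$ for all $t>0$. Hence
$$\int_{s_j-t}^{s_j+t}k_\varepsilon\le2\min\{t,\varepsilon\}\big(\sigma(s_j+t+\varepsilon)-\sigma(s_j-t-\varepsilon)\big)\le Ct\varepsilon .$$
Summing over dyadic values of $t$ gives $\int_Ik_\varepsilon(s)|s-s_j|^{-1/2}ds\le C\varepsilon$. We conclude by Lemma 2.3(ii). □

**Remark 2.** By Lebesgue's theorem on monotone functions, the condition on $\sigma$ in (ii) holds at almost every $s$. Thus Theorem 2.2 allows a dense set of corners.

The hypotheses of [2, Theorem 2.2] allow no corner strictly between the initial functions. Indeed, they bound $F(w)-F(v)-A(v,w)(w-v)$ from above by an element of norm $O(\|w-v\|^2)$. By (4), this expression is the sum of the two nonnegative increments of $F-A(v,w)$ over the halves of the segment from $v$ to $w$. So it dominates
$$\big|f(v)-2f\big(\tfrac{v+w}2\big)+f(w)\big|.$$
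Let $\alpha_0(x)<s_0<\beta_0(x)$ for some $x\in\Omega$. Take $v=s$ near $x$ and $w=v+2r\zeta$, where $\zeta$ is a fixed cutoff function equal to $1$ near $x$. We get $|\delta_r^2f(s)|\le Cr^2$ for $s$ near $s_0$ and small $r$. Hence $f'$ is Lipschitz near $s_0$.

**Remark 3.** Some condition at the critical values is needed in Theorem 2.2. Take the Neumann condition, $g=0$, $f_1=0$, $f_2(s)=s+\max\{s,0\}$, $\alpha_0=-1$ and $\beta_0=1$. Then $u=0$ and $\alpha_n=-2^{-n}$.

The next theorem shows that (7) is also sharp for orders below two. It uses infima of difference quotients where the accelerated iteration of [13] uses an extreme value of the derivative. For a bracket with $\varepsilon=\|\beta-\alpha\|_\infty>0$ put
$$m^-=\inf_{0<r\le\varepsilon}\frac{f(\alpha+r)-f(\alpha)}r,\qquad m^+=\inf_{0<r\le\varepsilon}\frac{f(\beta)-f(\beta-r)}r ,$$
and define $\tilde\alpha,\tilde\beta\in X$ by

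$$F(\alpha)+(\Delta+m^-)(\tilde\alpha-\alpha)=0,\qquad F(\beta)+(\Delta+m^+)(\tilde\beta-\beta)=0. \tag{18}$$

The bracket $(u,u)$ is left unchanged.

**Theorem 2.3** *Assume (14). Then (18) is a monotone method, and its iterates converge to $u$ in $C^1(\overline\Omega)$ from every bracket. Let $0<\gamma\le1$ and $f\in\mathcal N^\gamma(V)$, where $V$ is an open interval containing $[\min u,\max u]$. If $f'$ is Lipschitz near each critical value of $u$, the method has order $1+\gamma$ at $u$.*

**Proof.** By symmetry we consider only the upper step. Since $-M\le m^+\le\Lambda$, the function $\tilde\beta$ is well defined. With $q=\beta-u$ we have $0\le q\le\varepsilon$ and
$$\begin{aligned}(-\Delta-m^+)(\beta-\tilde\beta)&=-F(\beta)\ge0,\\(-\Delta-m^+)(\tilde\beta-u)&=f(\beta)-f(\beta-q)-m^+q\ge0 .\end{aligned}$$
So $u\le\tilde\beta\le\beta$, and Lemma 2.1 applies with $Q=\Delta+m^+$. Convergence follows as in Theorem 2.2.

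Let $T_r(s)=(f(s)-f(s-r))/r$, and let $k_\varepsilon(s)$ now denote the oscillation of $r\mapsto T_r(s)$ on $(0,\varepsilon]$. Then $f(\beta)-f(\beta-q)-m^+q\le\varepsilon k_\varepsilon(\beta)$. By (15),
$$\|\tilde\beta-u\|_\infty\le C\varepsilon\,\|G[k_\varepsilon(\beta)]\|_\infty .$$
For each $s$ and almost every $r>0$,
$$\partial_rT_r(s)=\frac1r\int_0^1\big(f'(s-r)-f'(s-tr)\big)dt .$$
Let $I\subset V$ be a compact interval with $[\min u,\max u]$ in its interior. For small $\varepsilon$,
$$\int_Ik_\varepsilon\le\int_0^\varepsilon\int_I|\partial_rT_r(s)|\,ds\,dr\le C\int_0^\varepsilon r^{\gamma-1}dr\le C\varepsilon^\gamma .$$
Moreover $k_\varepsilon\le C\varepsilon$ on a fixed neighborhood of the critical values. If the bracket is close to $u$ in $C^1(\overline\Omega)$, Lemma 2.3(i) with $v=\beta$ gives $\|\tilde\beta-u\|_\infty\le C\varepsilon^{1+\gamma}$. □

**Corollary 2.1** *Assume (14) and let $0<\gamma\le1$. If some monotone method has order $1+\gamma$ at $u$, then $f\in\mathcal N^\gamma(R)$.*

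*The converse holds if $f'$ is Lipschitz near $\min u$, near $\max u$ and near each critical value of $u$. Under this condition the following are equivalent:*

*(i) some monotone method has order $2$ at $u$;*

*(ii) $f$ is of DC-type on $R$;*

*(iii) the scheme (5), (16) has order $2$ at $u$ for some decomposition $f=f_1-f_2$ near $[\min u,\max u]$.*

**Proof.** Let $\varphi\ge0$ be the first eigenfunction, with $\|\varphi\|_1=1$. By (14), $(u-r\varphi,u+r\varphi)$ is a bracket for every $r>0$. We apply the method to it. For every compact interval $J\subset R$, (3) and (7) give
$$\int_J|\delta_r^2f|=O(r^{1+\gamma}).$$
Put $P_r(s)=(f(s+r)-f(s))/r$. Then
$$P_{2r}-P_r=\frac{\delta_r^2f}{2r},\qquad P_r(\cdot+r)-P_r=\frac{\delta_r^2f}r .$$
Since $P_r\to f'$ in $L^1(J)$, summing the first identity over $r/2,r/4,\dots$ gives $\|P_r-f'\|_{L^1(J)}=O(r^\gamma)$ for every $J$. The second identity then gives $f\in\mathcal N^\gamma(R)$.

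Conversely, if $f\in\mathcal N^\gamma(R)$ and the additional condition holds, then $f\in\mathcal N^\gamma(V)$ for an open interval $V\supset[\min u,\max u]$. So Theorem 2.3 applies.

For $\gamma=1$ this proves that (i) and (ii) are equivalent. If (ii) holds, choose $f_1''$ and $f_2''$ to be the positive and negative parts of the measure $f''$ on $V$. Then condition (i) of Theorem 2.2 is satisfied, and (iii) follows. Lemma 2.1 shows that (iii) implies (i). □

**Remark 4.** Let
$$f(s)=\sum_{j\ge0}4^{-j}\sin(2^js)-3s .$$
This function satisfies (14), and $f'$ is Hölder continuous with every exponent less than $1$. But $f'$ is nowhere differentiable [7], so $f$ is of DC-type on no interval. Hence no monotone method has order $2$ at any nonconstant solution, whatever $g$ and $\Omega$ are.

**Corollary 2.2** *Let $d=1$ and take the Neumann condition. Assume (14), and let $g$ be nonconstant. For $\theta\in\mathbb R$ let $u_\theta\in X$ be the solution of*
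$$-u''=f(u)+g+\theta .$$
*Then $f$ is of DC-type on $\mathbb R$ if and only if, for almost every $\theta$, some monotone method has order $2$ at $u_\theta$. In that case, for each decomposition of $f$, the scheme (5), (16) has order $2$ at $u_\theta$ for almost every $\theta$.*

**Proof.** Here $\lambda_1=0$, so $-M\le\Lambda<0$. The solution exists because $v\mapsto G(f(v)+Mv+g+\theta)$ is a contraction in the uniform norm. For $t>0$, the functions $u_\theta+t/M$ and $u_\theta+t/|\Lambda|$ are a lower and an upper solution for the parameter $\theta+t$. Thus

$$u_\theta+\frac tM\le u_{\theta+t}\le u_\theta+\frac t{|\Lambda|}. \tag{19}$$

Let $f=f_1-f_2$ on $\mathbb R$, and put $\sigma=\sigma_1+\sigma_2$ on all of $\mathbb R$. The function $S(\theta)=\int_\Omega\sigma(u_\theta)$ is nondecreasing. By (19),
$$\int_\Omega\big(\sigma(u_\theta+\varepsilon)-\sigma(u_\theta-\varepsilon)\big)\le S(\theta+M\varepsilon)-S(\theta-M\varepsilon).$$
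The right-hand side is $O(\varepsilon)$ wherever $S$ is differentiable, hence for almost every $\theta$. Since the kernel of $G$ is bounded, (17) gives order $2$ at these $\theta$.

Conversely, by (19), $\min u_\theta$ and $\max u_\theta$ are continuous increasing functions of $\theta$ with range $\mathbb R$. They are never equal, because $g$ is nonconstant. So for each $s\in\mathbb R$, the inequalities $\min u_\theta<s<\max u_\theta$ hold on a nonempty open interval of values of $\theta$. For one of these values some monotone method has order $2$. By the first part of Corollary 2.1, $f''$ is a finite measure near $s$. Since $s$ is arbitrary, $f$ is of DC-type on $\mathbb R$. □

## References

[1] I. Boglaev, Monotone iterates with quadratic convergence rate for solving semilinear parabolic problems, *Int. J. Numer. Anal. Model. Ser. B* **2**(2011), 109-123.

[2] A. Buică and R. Precup, *Monotone Newton-type iterations for nonlinear equations*, Babeş-Bolyai University, Cluj-Napoca.

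[3] S. Carl and V. Lakshmikantham, Generalized quasilinearization for quasilinear parabolic equations with nonlinearities of DC type, *J. Optim. Theory Appl.* **109**(2001), 27-50.

[4] E.B. Davies, *Heat Kernels and Spectral Theory*, Cambridge University Press, Cambridge, 1989.

[5] R.A. DeVore and G.G. Lorentz, *Constructive Approximation*, Springer, Berlin, 1993.

[6] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin, 1983.

[7] G.H. Hardy, Weierstrass's non-differentiable function, *Trans. Amer. Math. Soc.* **17**(1916), 301-325.

[8] M. Hintermüller, K. Ito and K. Kunisch, The primal-dual active set strategy as a semismooth Newton method, *SIAM J. Optim.* **13**(2003), 865-888.

[9] V. Lakshmikantham and A.S. Vatsala, *Generalized Quasilinearization for Nonlinear Problems*, Kluwer Academic Publishers, Dordrecht, 1998.

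[10] J.H. Manton, A framework for generalising the Newton method and other iterative methods from Euclidean space to manifolds, arXiv:1207.5087.

[11] J. Moser, On Harnack's theorem for elliptic differential equations, *Comm. Pure Appl. Math.* **14**(1961), 577-591.

[12] J.M. Ortega and W.C. Rheinboldt, Monotone iterations for nonlinear equations with application to Gauss-Seidel methods, *SIAM J. Numer. Anal.* **4**(1967), 171-190.

[13] C.V. Pao, Accelerated monotone iterative methods for finite difference equations of reaction-diffusion, *Numer. Math.* **79**(1998), 261-281.

[14] M. Ulbrich, Semismooth Newton methods for operator equations in function spaces, *SIAM J. Optim.* **13**(2003), 805-841.

[15] J.S. Vandergraft, Newton's method for convex operators in partially ordered spaces, *SIAM J. Numer. Anal.* **4**(1967), 406-432.
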